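# SHAPE RESTRICTIONS ON BAYES ESTIMATORS OF THE MATRIX PARAMETER OF THE WISHART DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k\times k$ Wishart matrix $Y$ is observed, and its parameter $\Sigma$ has an unknown prior with finite mean. The target of empirical Bayes (EB) estimation is the posterior mean $S(Y)$. For $k=1$ this function is nondecreasing under every prior, a fact which is used to improve EB estimators. We ask what is left of this property when $k\ge2$.

The only linear inequalities among the values and derivatives of $S$ at finitely many points that hold for all priors are shown to be those generated by $S\succeq0$ and $\operatorname{div}S\ge0$. The finite sets on which $S$ can take arbitrary positive definite values are characterized. They include all sets of $k-1$ points and all finite Loewner chains, but not all sets of $k$ points. For a sample of size $n$ this freedom is lost at $n=k^{(1/4+o(1))k^2}$ as $k\to\infty$, provided that the degrees of freedom lie between $k+1$ and a fixed multiple of $k$, and that the true prior keeps the eigenvalues of $\Sigma$ bounded away from zero and infinity.

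## 1 Introduction

Let $\mathcal S$ be the space of symmetric $k\times k$ matrices and $\mathcal A$ the cone of positive definite ones. The Wishart density with $r>k$ degrees of freedom is

$$q(Y/\Sigma)=C_{k,r}(\det\Sigma)^{-r/2}(\det Y)^{(r-k-1)/2}e^{-\langle\Theta,Y\rangle},\qquad \Theta=\tfrac12\Sigma^{-1}.\tag{1.1}$$

Here $\langle A,B\rangle=\operatorname{tr}(AB)$. Norms, gradients and volumes in $\mathcal S$ refer to this inner product. We put $K=\dim\mathcal S=k(k+1)/2$ and write $A\succeq B$ if $A-B$ is positive semidefinite (the Loewner order).

A *prior* is a probability measure $G$ on $\mathcal A$ with $\int\operatorname{tr}\Sigma\,dG<\infty$. Denote

$$d\nu=(\det\Sigma)^{-r/2}dG,\qquad \ell(Y)=\int e^{-\langle\Theta,Y\rangle}d\nu,\qquad w(\Sigma,Y)=\frac{e^{-\langle\Theta,Y\rangle}}{\ell(Y)}.$$

The marginal density of $Y$ is $p(Y)=C_{k,r}(\det Y)^{(r-k-1)/2}\ell(Y)$. The Bayes estimator under squared loss is the smooth function

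$$S(Y)=\int\Sigma\,w(\Sigma,Y)\,d\nu.\tag{1.2}$$

Any nonzero finite measure $\nu$ with compact support corresponds to a prior after normalization.

In the EB problem, $S$ is estimated from a sample $X_1,\dots,X_n$ with density $p$. Pensky (1995) constructed a nonparametric estimator $S_n$ and bounded its risk $\Delta_n(Y)=\mathbf E\|S_n(Y)-S(Y)\|^2$. Parametric EB estimators of $\Sigma$ had been studied by Haff (1980), and minimax estimation of the prior was later treated by Haff, Kim, Koo & Richards (2011).

Pensky's estimator is computed at each $Y$ separately. For $k=1$ such a procedure ignores useful information, since every Bayes estimator is nondecreasing (Karlin & Rubin (1956)). Van Houwelingen (1977) and van Houwelingen & Stijnen (1983) used monotonicity to improve univariate EB estimators, and Koenker & Mizera (2014) imposed it as a constraint. This raises the following question.

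*For $k\ge2$, which restrictions link the values of $S$ at different matrices, whatever the prior may be?*

For the natural parameter a version of monotonicity survives. The posterior mean $\bar\Theta(Y)$ of $\Theta$ is the gradient of the concave function $-\log\ell$, so $\langle\bar\Theta(Y)-\bar\Theta(Y'),Y-Y'\rangle\le0$ for any two points. We shall see that $\Sigma$ behaves quite differently.

The closest earlier work known to us concerns posterior means of a given algebraic form: linear in Diaconis & Ylvisaker (1979), and polynomial in the normal model in Datta & Polson (2025). Chambers & Healy (2011) reverse the monotonicity of a scalar posterior by choosing the noise, whereas here the likelihood is fixed. To our knowledge, the question above has not been studied.

**Throughout, $k\ge2$ unless stated otherwise.** A finitely supported prior can be smoothed so that $S$ and its derivatives change arbitrarily little on a compact set. Our results about all priors therefore remain true if only smooth compactly supported prior densities are allowed, and also under Pensky's moment conditions. It is essential that no common bound is placed on the supports.

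Section 2 describes the linear restrictions on $S$. Section 3 determines the finite sets on which there is no restriction of any kind, and the sample size at which restrictions appear. Consequences for EB estimators and their computation are given in Section 4. The proofs are collected in Section 5.

## 2 Linear restrictions on $S(Y)$

Regard $S$ as a vector field on $\mathcal A$, with divergence $\operatorname{div}S=\sum_{i\le j}\partial S_{ij}/\partial Y_{ij}$. Since

$$\nabla_Yw=(\bar\Theta-\Theta)\,w,\tag{2.1}$$

and $2\bar\Theta\succeq S^{-1}$ by Jensen's inequality, we have

$$\operatorname{div}S=\langle S,\bar\Theta\rangle-k/2\ge0.\tag{2.2}$$

This elementary inequality reflects the monotonicity of the mean map of an exponential family. For $k=1$ it says that $S'\ge0$. Our concern is what else holds.

An atom of the prior with small mass and one very large eigenvalue can change $S$ greatly while hardly changing $\ell$. The following lemma exploits this. Given a unit vector $v$, introduce orthonormal coordinates $(t,y_1,\dots,y_{K-1})$ in $\mathcal S$ with $t=v^\top Yv$, and put

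$$h_N(Y)=\frac1{1+e^{-Nt}}\prod_{j=1}^{K-1}\frac{N}{\pi\cosh(Ny_j)}.\tag{2.3}$$

As $N\to\infty$, the measure $h_N(Y)dY$ converges vaguely to length measure on the ray $\{tvv^\top:t>0\}$.

**Lemma 1.** *Let $L$ be a linear functional on smooth maps $\mathcal A\to\mathcal S$, continuous under locally uniform convergence of all derivatives. If $L(S)$ is bounded below over all priors, then*

$$L\big(h_N(\cdot-Y_0)\,vv^\top\big)\ge0$$

*for all unit vectors $v$, all $N>0$ and all $Y_0\in\mathcal S$.*

Consider integrals of $S$ first. For a continuous map $A:\mathcal A\to\mathcal S$ with compact support, define

$$R_vA(Y)=\int_0^\infty v^\top A(Y+tvv^\top)\,v\,dt.$$

**Theorem 1.** *For such $A$, the integral $\int\langle A,S\rangle dY$ is bounded below over all priors if and only if $R_vA(Y)\ge0$ for all unit vectors $v$ and all $Y\in\mathcal A$. In that case*

$$\int_{\mathcal A}\langle A,S\rangle\,dY\ge-\frac k2\int_{\mathcal A}\max_vR_vA(Y)\,dY>-\infty.\tag{2.4}$$

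We do not claim that the constant in (2.4) is the best one. The criterion shows that only rank-one increments of $Y$ matter. For example, the integral of $\operatorname{tr}S$ over a small ball about $Y_0$ admits no prior-free affine upper bound in terms of its integral over a small ball about $2Y_0$, because the rank-one rays from $Y_0$ miss the second ball.

At finitely many points, the list of linear inequalities is short.

**Theorem 2.** *Let $L(S)$ be a finite linear combination of the entries of $S$ and their partial derivatives, of any orders, at distinct points $Y_1,\dots,Y_m\in\mathcal A$. Then $L(S)$ is bounded below over all priors if and only if*

$$L(S)=\sum_{i=1}^m\big[\langle A_i,S(Y_i)\rangle+b_i\operatorname{div}S(Y_i)\big],\qquad A_i\succeq0,\quad b_i\ge0.\tag{2.5}$$

*Its infimum is then zero.*

**Corollary 1.** *For distinct $Y_1,\dots,Y_m\in\mathcal A$, the convex hull of the lists $(S(Y_1),\dots,S(Y_m))$, taken over all priors, is $\mathcal A^m$.*

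Thus the inequality $S'\ge0$ has exactly one linear matrix counterpart. The inequality $S(y)\le S(y')$ for $y<y'$, which is equivalent to it when $k=1$, has none.

## 3 Prescribing the values of $S(Y)$

Corollary 1 leaves room for nonlinear restrictions. Call a set of distinct points $Y_1,\dots,Y_m\in\mathcal A$ **free** if for any $s_1,\dots,s_m\in\mathcal A$ there is a prior with $S(Y_i)=s_i$ for all $i$.

Let $\mathcal T\subset\mathcal S$ be finite. We say that $Y\in\mathcal T$ is **hidden along** a unit vector $v$ if there is $Z\in\operatorname{conv}(\mathcal T\setminus\{Y\})$ such that

$$x^\top(Y-Z)x\ge0\quad\text{for all }x\perp v.$$

A nonempty set $\mathcal T$ is **locked** if every $Y\in\mathcal T$ is hidden along all $v$ in some nonempty open subset $U_Y$ of the unit sphere. This property is preserved by translations and positive dilations.

**Lemma 2.**

*(a) A point $Y\in\mathcal T$ is not hidden along $v$ if and only if it is the unique minimizer of $\langle\Theta,\cdot\rangle$ on $\mathcal T$ for some $\Theta\succeq0$ with $\Theta v=0$.*

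*(b) Let $\mathcal T$ be locked, and choose any $v_Y\in U_Y$. There is no nonzero $\Theta\succeq0$ such that $\Theta v_Y=0$ for every minimizer $Y$ of $\langle\Theta,\cdot\rangle$ on $\mathcal T$.*

*(c) A nonempty $\mathcal T$ is locked if for every $Y\in\mathcal T$ there is $Z\in\operatorname{conv}\mathcal T$ such that $Y-Z$ has at least $k-1$ positive eigenvalues.*

**Theorem 3.** *A finite subset of $\mathcal A$ is free if and only if it contains no locked subset. On a free set, any positive definite values are attained by a prior with a smooth compactly supported density.*

In particular, freeness does not depend on $r$. Let $e_1,\dots,e_k$ be the coordinate vectors.

**Corollary 2.** *Let $Y_0\in\mathcal A$ and $t>0$.*

*(a) Every set of at most $k-1$ points of $\mathcal A$ is free.*

*(b) Every chain $Y_1\preceq\dots\preceq Y_m$ of distinct points of $\mathcal A$ is free.*

*(c) For $k\ge3$, the $k$ points $Y_0+te_ie_i^\top$ form a free set.*

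*(d) The $k$ points $Y_i=Y_0-te_ie_i^\top$, assumed to lie in $\mathcal A$, do not form a free set. Every prior satisfies*

$$\min_{1\le i\le k}\frac{S_{ii}(Y_i)}{\operatorname{tr}S(Y_i)}\le1-\frac1k,\tag{3.1}$$

*and the constant cannot be reduced.*

By (b), there is a prior under which doubling a given observation divides the Bayes estimate by a million. By (a) and (d), the smallest number of points that can carry a restriction is exactly $k$.

The configuration in (d) is special. In a sample, restrictions appear much later.

**Theorem 4.** *Fix $\kappa\ge2$ and $\delta\in(0,1)$. Let $k\to\infty$ with $k+1\le r\le\kappa k$. Let $X_1,\dots,X_n$ be a sample from the marginal density of a prior supported on $\{\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$. Then, uniformly over such $r$ and such priors,*

$$\mathbf P\big(\{X_1,\dots,X_n\}\text{ is free}\big)\to\begin{cases}1,&n\le k^{(1-\delta)K/2},\\[2pt]0,&n\ge k^{(1+\delta)K/2}.\end{cases}$$

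The support condition applies only to the prior that generates the sample. Freeness still refers to all priors.

## 4 Correction of EB estimators and computational aspects

Suppose that an EB estimator takes values $s=(s_1,\dots,s_m)\in\mathcal A^m$ at distinct points $Y_1,\dots,Y_m$. Measure its error by

$$\mathcal E(s)=\sum_i\omega_i\|s_i-S(Y_i)\|^2.$$

Call $s$ *improvable* if some $s'\ne s$ in $\mathcal S^m$ satisfies $\mathcal E(s')\le\mathcal E(s)$ for every prior.

**Corollary 3.**

*(a) If the weights $\omega_i>0$ do not depend on the prior, no $s\in\mathcal A^m$ is improvable.*

*(b) If $\omega_i=p(Y_i)$, as in the overall Bayes risk, an improvable $s\in\mathcal A^m$ exists if and only if $\{Y_1,\dots,Y_m\}$ contains a locked subset.*

On an open region, (2.2) always provides a correction. Let $\mathcal D$ be a bounded open set with closure in $\mathcal A$, and let $S_n$ be any EB estimator that is square integrable on $\mathcal D$. Put

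$$S_n^*=S_n-\nabla\phi_n,\qquad \phi_n=\operatorname*{arg\,min}_{\phi\in H_0^1(\mathcal D),\ \phi\ge0}\int_{\mathcal D}\|\nabla\phi-S_n\|^2dY.\tag{4.1}$$

The gradients in (4.1) form a convex cone in $L^2$, which is closed by the Poincaré inequality. Hence $S_n^*$ is the projection of $S_n$ onto the polar cone. The polar cone consists of the fields with nonnegative distributional divergence, so it contains $S$. For every prior, the projection inequality gives

$$\int_{\mathcal D}\|S_n^*-S\|^2dY\le\int_{\mathcal D}\|S_n-S\|^2dY-\int_{\mathcal D}\|\nabla\phi_n\|^2dY.\tag{4.2}$$

The gain is positive whenever $S_n$ violates the divergence inequality. In particular, the correction never increases $\int_{\mathcal D}\Delta_n(Y)dY$, although we claim no gain in the rate of convergence.

Problem (4.1) is a classical obstacle problem for one scalar function of $K$ variables. After discretization it is a quadratic program with sign constraints. For $k=1$ it is isotonic regression.

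## 5 Proofs

**Proof of Lemma 1.** By (2.3),

$$1/h_N(Y-Y_0)=\sum_jc_je^{-\langle\Xi_j,Y\rangle},$$

where the sum is finite, $c_j>0$ and $v^\top\Xi_jv\in\{0,N\}$. Let $P=I-vv^\top$ and $\varepsilon>0$. Choose $M>0$ so large that all the matrices $\Theta_j=\Xi_j+\varepsilon vv^\top+MP$ are positive definite. Let $S^0$ be the Bayes estimator for the measure $\nu$ with masses $c_j$ at $\Theta_j$.

Now add to $\nu$ the mass $\mu/\lambda$ at $\Sigma=\lambda vv^\top+P/(2M)$, that is, at $\Theta=MP+vv^\top/(2\lambda)$. As $\lambda\to\infty$, the Bayes estimator converges to

$$S^0(Y)+\mu\,e^{\varepsilon v^\top Yv}\,h_N(Y-Y_0)\,vv^\top,$$

locally uniformly with all derivatives. The lower bound for $L$ holds for this limit. Divide by $\mu$, let $\mu\to\infty$, and then let $\varepsilon\to0$. ∎

**Proof of Theorem 1.** Necessity follows from Lemma 1, since

$$\int v^\top A(Y)v\;h_N(Y-Y_0)\,dY\to R_vA(Y_0).$$

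Conversely, let $R_vA\ge0$ for all $v$, and put $R^*=\max_vR_vA$. This function is bounded. It vanishes outside a bounded subset of $\mathcal A$, because $R^*(Y)\neq0$ implies that $Y$ lies below a point of the support of $A$.

Fix $\Sigma$ and a unit eigenvector $v$ with eigenvalue $\lambda$. Let $\partial$ denote differentiation in the direction $vv^\top$. By the definition of $R_vA$ and by (2.1),

$$\partial R_vA=-v^\top Av,\qquad \partial w\ge-w/(2\lambda).$$

A line in this direction meets $\mathcal A$, if at all, in a half-line. Integrate by parts along it, starting from an interior point that precedes the support of $A$. The boundary term $wR_vA$ is nonnegative. Integration over all such lines gives

$$\lambda\int v^\top Av\;w\,dY\ge-\frac12\int R^*w\,dY.$$

Summing over an orthonormal basis of eigenvectors, we obtain

$$\int\langle A,\Sigma\rangle w\,dY\ge-\frac k2\int R^*w\,dY.$$

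Integrate with respect to $\nu$ and use $\int w\,d\nu=1$. Fubini's theorem applies because $\operatorname{tr}S$ is bounded on the support of $A$. This proves (2.4). ∎

**Proof of Theorem 2.** A functional (2.5) is nonnegative by (2.2). Point masses at $\varepsilon I$ show that its infimum is zero.

Conversely, write $L(S)=\sum_i\operatorname{tr}[B_i(\nabla)S](Y_i)$, where each $B_i(\xi)$ is a polynomial on $\mathcal S$ with values in $\mathcal S$. The divergence corresponds to $B_i(\xi)=\xi$.

Take a unit vector $v$ such that no difference $Y_i-Y_j$, $i\ne j$, is a multiple of $vv^\top$. Since $k\ge2$, such vectors are dense. Put $Q_i(\xi)=v^\top B_i(\xi)v$. By Lemma 1,

$$\sum_i\big(Q_i(\nabla)h_N\big)(Y_i-Y_0)\ge0\quad\text{for all }Y_0\in\mathcal S.$$

Integrate against a nonnegative test function $\chi(Y_0)$ and let $N\to\infty$. This gives

$$\sum_i\int_0^\infty\big(Q_i(\nabla)\chi\big)(Y_i-tvv^\top)\,dt\ge0.$$

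The terms are distributions supported on distinct parallel lines. Each of them is therefore nonnegative, and hence is a measure.

Let $(\tau,\eta)$, with $\tau=v^\top\xi v$, be the coordinates of $\xi$ corresponding to $(t,y)$. Write $Q_i=Q'(\eta)+\tau Q''(\tau,\eta)$. The $i$-th term equals

$$\int_0^\infty\big(Q'(\nabla_y)\chi\big)(Y_i-tvv^\top)\,dt+\big(Q''(\nabla)\chi\big)(Y_i).$$

Away from $Y_i$, this is a nonnegative measure only if $Q'$ is a constant $a_v\ge0$. The second summand must then be the atom of the measure at $Y_i$, so $Q''$ is a constant $b_v\ge0$. Thus

$$v^\top B_i(\xi)v=a_v+b_v\,v^\top\xi v$$

for a dense set of unit vectors.

It follows that $B_i(\xi)=A_i+\Lambda(\xi)$, where $A_i\succeq0$, the map $\Lambda$ is linear, and $b_v=v^\top\Lambda(I)v$. By continuity and homogeneity,

$$|v|^2\,v^\top\Lambda(\xi)v=\big(v^\top\Lambda(I)v\big)\big(v^\top\xi v\big)\quad\text{for all }v\in\mathbb R^k.$$

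Take $\xi=e_1e_1^\top$. The polynomials $|v|^2$ and $v_1^2$ are coprime, so $|v|^2$ divides $v^\top\Lambda(I)v$. Hence $b_v$ is a constant $b_i$, and $\Lambda(\xi)=b_i\xi$. ∎

**Proof of Corollary 1.** By Theorem 2, every closed half-space containing the attainable lists contains $\mathcal A^m$. Their convex hull is therefore dense in the open convex set $\mathcal A^m$. A convex set has the same interior as its closure, so the two sets coincide. ∎

**Proof of Lemma 2.** (a) The assertion is trivial for a singleton. Otherwise, consider the restrictions to $v^\perp$ of the quadratic forms $Y-Z$, with $Z\in\operatorname{conv}(\mathcal T\setminus\{Y\})$. They form a compact convex set. By strict separation and self-duality of the positive semidefinite cone, this set misses the cone exactly when some $\Theta\succeq0$ on $v^\perp$ satisfies $\langle\Theta,Y-Z\rangle<0$ for all such $Z$.

(b) Suppose that such a $\Theta$ exists. For $Y\ne Y'$, the polynomial $g\mapsto\langle g\Theta g^\top,Y-Y'\rangle$ on $k\times k$ matrices is not identically zero, as is seen by taking $g$ of rank one. So there are invertible $g$, arbitrarily close to $I$, for which $\langle g\Theta g^\top,\cdot\rangle$ has a unique minimizer $Y$ on $\mathcal T$.

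If $g$ is close enough to $I$, then $Y$ is one of the original minimizers, and the direction of $(g^\top)^{-1}v_Y$ lies in $U_Y$. This vector is annihilated by $g\Theta g^\top$, contrary to (a).

(c) Removing the weight of $Y$ from $Z$ and renormalizing multiplies $Y-Z$ by a positive number. The form $Y-Z$ is positive definite on some hyperplane, and hence on all nearby hyperplanes. ∎

**Proof of Theorem 3.** *Sufficiency.* Suppose that there is no locked subset. Fix $s_1,\dots,s_m\in\mathcal A$ and put

$$\zeta(\Sigma)=\big(e^{-\langle\Theta,Y_i\rangle}(\Sigma-s_i)\big)_{i=1}^m\in\mathcal S^m.$$

We need a measure $\nu$ with $\int\zeta\,d\nu=0$, and we use the separation argument customary in moment problems.

We claim that the vectors $\zeta(\Sigma)$ generate $\mathcal S^m$ as a convex cone. If they do not, there are $A_i\in\mathcal S$, not all zero, with

$$\sum_ie^{-\langle\Theta,Y_i\rangle}\langle A_i,\Sigma-s_i\rangle\ge0\quad\text{for all }\Sigma\in\mathcal A.\tag{5.1}$$

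The set $\mathcal T=\{Y_i:A_i\ne0\}$ is not locked. So it has a point, say $Y_1$, which is not hidden along $v$ for a dense set of $v$. For such $v$, take $\Theta_0$ from Lemma 2(a). After adding a small multiple of $I-vv^\top$, we may assume that its kernel is exactly $\mathbb Rv$.

Put $\Theta=t\Theta_0+vv^\top/(2\lambda)$ in (5.1), divide by $\lambda$, and let $\lambda\to\infty$. We obtain

$$\sum_ie^{-t\langle\Theta_0,Y_i\rangle}v^\top A_iv\ge0.$$

Letting $t\to\infty$ gives $v^\top A_1v\ge0$. By density, $A_1\succeq0$.

Next put $\Theta=t(\Theta_0+\varepsilon I)$, with $\varepsilon>0$ so small that $Y_1$ is still the unique minimizer. As $t\to\infty$ we have $\Sigma\to0$, and (5.1) gives $\langle A_1,s_1\rangle\le0$. Since $s_1$ is positive definite, $A_1=0$. This contradiction proves the claim.

Consequently, zero is interior to the convex hull of finitely many vectors $\zeta(\Sigma_j)$. This remains true when each vector is replaced by the average of $\zeta$ under a smooth density supported close enough to $\Sigma_j$. A convex combination of these densities is the required $\nu$.

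*Necessity.* Subsets of free sets are free, so it suffices to show that a locked set $\{Y_1,\dots,Y_m\}$ is not free. Choose pairwise nonparallel $v_i\in U_{Y_i}$. There are $\eta>0$ and neighborhoods $V_i\subset U_{Y_i}$ of $v_i$ such that $(v^\top v_j)^2\le1-2\eta$ for $v\in V_i$ and $j\ne i$. Put

$$c=\max_{i,j}\|Y_i-Y_j\|,\qquad A_i=I-(1+\gamma)v_iv_i^\top.$$

Here $0<\gamma\le\eta e^{-c/2}$ is so small that, for unit $v$, the inequality $v^\top A_iv<0$ forces $v$ or $-v$ into $V_i$. In that event $v^\top A_jv\ge\eta$ for all $j\ne i$. In all cases $v^\top A_iv\ge-\gamma$.

Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$, and put $\rho_i=e^{-\langle\Theta,Y_i\rangle}$. We show that

$$\lambda\sum_i\rho_i\,v^\top A_iv\ge-\gamma\sum_i\rho_i.\tag{5.2}$$

This is clear if $\lambda\le1$ or if no term is negative. Otherwise $v^\top A_iv<0$ for exactly one $i$, and $Y_i$ is hidden along $v$ by some $Z$. The matrix $\Theta-vv^\top/(2\lambda)$ is positive semidefinite and annihilates $v$, so

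$$\langle\Theta,Y_i-Z\rangle\ge-c/2.$$

Since $Z$ is a convex combination of the other points, $\rho_i\le e^{c/2}\rho_j$ for some $j\ne i$. Then $\eta\rho_j\ge\gamma\rho_i$, and the left side of (5.2) is nonnegative.

Summing (5.2) over a basis of eigenvectors gives $\sum_i\rho_i\langle A_i,\Sigma\rangle\ge-k\gamma\sum_i\rho_i$. Take $s_i=I+Mv_iv_i^\top$, with $M$ so large that $\langle A_i,s_i\rangle\le-k\gamma-1$. Integration with respect to $\nu$ shows that every prior satisfies

$$\sum_i\ell(Y_i)\langle A_i,S(Y_i)-s_i\rangle\ge\sum_i\ell(Y_i)>0.\tag{5.3}$$

Hence the values $s_i$ cannot be attained. ∎

**Proof of Corollary 2.** (a) Suppose that a locked set has at most $k-1$ points. Choose $x\ne0$ orthogonal to all the $v_Y$. Then $\Theta=xx^\top$ contradicts Lemma 2(b).

(b) For all but finitely many $v$, the least element of a subset of the chain is the unique minimizer of $\langle I-vv^\top,\cdot\rangle$ on that subset. By Lemma 2(a), the subset is not locked.

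(c) By (a), only the whole set could be locked. Let all coordinates of $v$ be nonzero. Since $k\ge3$, there is $x\perp v$ with $x_1=0$ and $x_j\ne0$ for $j>1$. Lemma 2(a), with $\Theta=xx^\top$, shows that the first point is not hidden along $v$. Such $v$ are dense.

(d) Put $a_i=(k-1)\operatorname{tr}\Sigma-k\Sigma_{ii}$. Inequality (3.1) follows from

$$\sum_ie^{t\Theta_{ii}}a_i\ge0\tag{5.4}$$

upon integration against $e^{-\langle\Theta,Y_0\rangle}d\nu$.

We have $a_i+a_j\ge0$ for $i\ne j$, so at most one $a_i$ is negative. Suppose that $a_1<0$. Partition $\Sigma$ after its first row and column, and put $b=\Sigma_{21}/\Sigma_{11}$ and $H=\Sigma_{22}-\Sigma_{11}bb^\top$. Using $\operatorname{tr}H\operatorname{tr}H^{-1}\ge1$, we find

$$2\Theta_{11}=\frac1{\Sigma_{11}}+b^\top H^{-1}b\le\operatorname{tr}(H^{-1})\,\frac{\operatorname{tr}\Sigma_{22}}{\Sigma_{11}}<\frac{\operatorname{tr}H^{-1}}{k-1}=\frac2{k-1}\sum_{j>1}\Theta_{jj}.$$

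Thus $\Theta_{jj}>\Theta_{11}$ for some $j$. Together with $a_1+a_j\ge0$, this proves (5.4).

For sharpness, take $0<\rho<1$ and the orthogonal vectors

$$x=(1,\rho,\dots,\rho)^\top,\qquad u=((k-1)\rho,-1,\dots,-1)^\top.$$

Let $\Omega=xx^\top+\varepsilon P+\varepsilon^2uu^\top$, where $P$ projects onto $\{x,u\}^\perp$. For small $\varepsilon$, the entry $\Omega_{11}$ is the unique largest diagonal entry. Moreover, $(\Omega^{-1})_{11}/\operatorname{tr}\Omega^{-1}\to1-1/k$ as $\varepsilon\to0$ and then $\rho\to1$.

Let $\Omega^{(i)}$ be obtained by the cyclic shift of coordinates that takes $1$ to $i$. Give $\Theta=N\Omega^{(i)}$ the $\nu$-mass $e^{N\langle\Omega^{(i)},Y_0\rangle}$. As $N\to\infty$, the posterior at $Y_i$ concentrates on the $i$-th atom. Every ratio in (3.1) then tends to $(\Omega^{-1})_{11}/\operatorname{tr}\Omega^{-1}$. ∎

**Proof of Theorem 4.** Constants below depend only on $\kappa$ and $\delta$. Let $f$ be the density of $W_j=X_j/r$. Apart from a factor $e^{O(k^2)}$, the normalizing constant of its conditional density is

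$$(r/2)^{rk/2}\Big/\prod_{j=1}^k\Gamma\big((r-j+1)/2\big).$$

By Stirling's formula, $\log\Gamma(x)=x\log k+O(k)$ for $1\le x\le\kappa k$. The constant is therefore $k^{K/2}e^{O(k^2)}$, and

$$e^{-Ck^2-r\kappa\operatorname{tr}W/2}\le\frac{f(W)}{k^{K/2}(\det W)^{(r-k-1)/2}}\le e^{Ck^2-r\operatorname{tr}W/(2\kappa)}.\tag{5.5}$$

We use three elementary facts. A ball of radius $\rho$ in $\mathcal S$ has volume $(\rho/k)^Ke^{O(k^2)}$. The map $B\mapsto Z^{1/2}BZ^{1/2}$ has Jacobian $(\det Z)^{(k+1)/2}$. The function $d(b)=b-1-\log b$ satisfies

$$d(b)\ge\frac b2-1,\qquad d(b)\ge\frac{(b-1)^2}{2\max(1,b)}.\tag{5.6}$$

*Below the threshold.* We show that a locked subset must contain a tight cluster, and that such clusters are unlikely.

Put $Z_j=I+W_j$ and $T=k^3$, and fix an integer $M\ge1/\delta$. The trace of $X_j$ is stochastically at most $\kappa\chi^2_{rk}$. Hence

$$\mathbf P(Z_j\not\preceq TI\text{ for some }j)\le n\,2^{rk/2}e^{-r(T-1)/(4\kappa)}\to0.$$

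For two matrices $Z_0,Z$ between $I$ and $TI$, let $b_1\ge\dots\ge b_k$ be the eigenvalues of $B=Z_0^{-1/2}ZZ_0^{-1/2}$. They do not exceed $T$. Say that $Z$ is *near* $Z_0$ if

$$\det Z\ge\det Z_0\qquad\text{and}\qquad\sum_{j>M}(b_j-1)\le0.$$

In this case

$$\sum_{j>M}d(b_j)\le\sum_{j\le M}\log b_j\le M\log T.$$

By (5.6), it follows that $\sum_{j>M}(b_j-1)^2\le C\log^2k$. So $B-I$ lies within distance $C\log k$ of a matrix $\sum_{j\le M}c_ju_ju_j^\top$ with $|c_j|\le T$ and $|u_j|=1$.

Discretizing the $c_j$ and $u_j$ shows that these matrices have a $1$-net of size $e^{O(k\log k)}$. Thus the possible $B$ fill a volume of at most $k^{-K+o(K)}$. When $Z=I+W$ with $W\sim f$, the density of $B$ at these points is, by (5.5), at most

$$f(W)\det(I+W)^{(k+1)/2}\le e^{Ck^2}k^{K/2}\Big[\sup_{x\ge0}(1+x)e^{-x/\kappa}\Big]^{rk/2}=k^{K/2+o(K)}.$$

Here we used $\det Z_0\le\det Z$ and $r\ge k+1$.

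Consequently, a sample point is near a given $Z_0$ with probability at most $k^{-K/2+o(K)}$, uniformly in $Z_0$. The probability that some sample point has $M$ others near it is at most

$$n^{M+1}k^{-MK/2+o(K)}\le k^{[1-\delta(M+1)]K/2+o(K)}\to0.$$

Outside these two exceptional events, suppose that $\mathcal T\subset\{Z_1,\dots,Z_n\}$ is locked. Choose vectors $v_Z\in U_Z$, and let $Z_0\in\mathcal T$ have the least determinant. The set $\mathcal N$ of points of $\mathcal T$ near $Z_0$, including $Z_0$ itself, has at most $M$ elements.

Choose an orthogonal projection $P$ of rank $k-M$ that annihilates $Z_0^{-1/2}v_Z$ for all $Z\in\mathcal N$. Put $\Theta=Z_0^{-1/2}PZ_0^{-1/2}$. For $Z\in\mathcal T\setminus\mathcal N$, Ky Fan's minimum principle gives

$$\langle\Theta,Z\rangle=\operatorname{tr}(PB)\ge\sum_{j>M}b_j>k-M=\langle\Theta,Z_0\rangle.$$

So all minimizers of $\langle\Theta,\cdot\rangle$ belong to $\mathcal N$, where $\Theta v_Z=0$. This contradicts Lemma 2(b). By Theorem 3, the sample is free.

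*Above the threshold.* Put

$$D(W)=\operatorname{tr}W-k-\log\det W,\qquad\mathcal B=\{W\in\mathcal A:D(W)\le k\}.$$

We show that the set $\mathcal T$ of points $W_j$ in $\mathcal B$ is locked with probability tending to one. To approximate $\mathcal B$ by $\operatorname{conv}\mathcal T$, we borrow two devices from convex geometry: centrally symmetric regions (see Bárány & Larman (1988)) and $\varepsilon$-nets (see Naszódi (2019)).

On $\mathcal B$ we have $\operatorname{tr}W\le4k$, by (5.6), and $\log\det W\ge-2k$. Hence (5.5) gives

$$f(W)(\det W)^{(k+1)/2}\ge e^{-Ck^2}k^{K/2},\qquad W\in\mathcal B.\tag{5.7}$$

Let $D(V)\le k-1$, and consider the centrally symmetric set

$$\mathcal U=\{U\in\mathcal S:\ \|U\|\le\tfrac12,\ |\langle V-I,U\rangle|\le\tfrac12\}.$$

For $U\in\mathcal U$, the matrix $W=V^{1/2}(I+U)V^{1/2}$ lies in $\mathcal B$, because

$$D(W)=D(V)+\langle V,U\rangle-\log\det(I+U)\le D(V)+\langle V-I,U\rangle+\|U\|^2<k.$$

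Since $\|V-I\|\le5k$, the set $\mathcal U$ contains a ball of radius $1/2$ compressed by the factor $5k$ in one direction. Its volume is thus at least $k^{-K}e^{-Ck^2}$. By (5.7) and $\det(I+U)\le(3/2)^k$, the density of $U$ on $\mathcal U$ is at least $e^{-Ck^2}k^{K/2}$.

An open half-space $H$ with $V$ on its boundary contains the image of half of $\mathcal U$. Therefore

$$\mathbf P(W_1\in H\cap\mathcal B)\ge\varepsilon_k:=e^{-Ck^2}k^{-K/2}.\tag{5.8}$$

We now apply the $\varepsilon$-net theorem (Haussler & Welzl (1987); Blumer et al. (1989)). For a suitably measurable class of sets of VC dimension at most $a$, and for $n\ge\max(a,8/\varepsilon)$, it states that an i.i.d. sample of size $n$ meets every set of the class of probability at least $\varepsilon$, except on an event of probability at most $2(2en/a)^a2^{-\varepsilon n/2}$.

The intersections of half-spaces with $\mathcal B$ form such a class, with $a=K+1$. For $n=\lceil k^{(1+\delta)K/2}\rceil$ we have $\varepsilon_kn\ge k^{\delta K/2}e^{-Ck^2}$, while $a\log n=O(k^4\log k)$. So the exceptional probability tends to zero, and the same is true for all larger $n$. Outside the exceptional event, (5.8) shows that every $V$ with $D(V)\le k-1$ is interior to $\operatorname{conv}\mathcal T$. In particular, $\mathcal T$ is nonempty.

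Finally, let $W\in\mathcal T$. Choose an eigenvalue $b$ of $W$ with the largest $d(b)$, and a corresponding unit eigenvector $v$. The matrix $V=W-(b-1)vv^\top$ satisfies

$$D(V)\le(1-1/k)D(W)\le k-1.$$

Thus $Z=V-\varepsilon I$ belongs to $\operatorname{conv}\mathcal T$ for some $\varepsilon>0$. The difference $W-Z=(b-1)vv^\top+\varepsilon I$ has at least $k-1$ positive eigenvalues. By Lemma 2(c), $\mathcal T$ is locked, and by Theorem 3 the sample is not free. ∎

**Proof of Corollary 3.** (a) The difference $\mathcal E(s')-\mathcal E(s)$ is an affine function of the list $(S(Y_i))$. If it is nonpositive for every prior, then by Corollary 1 it is nonpositive on all of $\mathcal A^m$. Evaluating it at $s$ gives $s'=s$.

(b) On a free set, some prior has $\mathcal E(s)=0$, which forces $s'=s$. Otherwise, take $A_i$ and $s_i$ from (5.3) on a locked subset, and any $s_i\in\mathcal A$ elsewhere. The numbers $c_i=p(Y_i)/\ell(Y_i)$ do not depend on the prior. Put $s_i'=s_i+\varepsilon A_i/c_i$ on the locked subset and $s_i'=s_i$ elsewhere. By (5.3), with the sum taken over the locked subset,

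$$\mathcal E(s)-\mathcal E(s')\ge\sum_i\ell(Y_i)\big(2\varepsilon-\varepsilon^2\|A_i\|^2/c_i\big).$$

For small $\varepsilon>0$ this is positive for all priors simultaneously. ∎
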